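# Below Sperner's bound – the number of local solutions of Standard Quadratic Optimization Problems with data of bounded resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

By Sperner's theorem, a quadratic form $x^\top Ax$ in $n$ variables has at most $\binom{n}{\lfloor n/2\rfloor}$ strict local maximizers on the standard simplex. For clique instances, the Moon/Moser theorem lowers the base of this bound from $2$ to $\sqrt[3]{3}$, but that bound fails already for matrices with three distinct entries. We show that a base smaller than two persists for every fixed finite set of entries. More generally, suppose that any two distinct nonnegative values among the numbers $2a_{ij}-a_{ii}-a_{jj}$ differ by at least $1/M$ times the largest one. Then there are at most $c_M^n$ strict local maximizers, where $c_M<2$ depends only on $M$. Nothing is assumed about the spectrum or sparsity of the symmetric matrix $A$, or about the solutions. For fixed $M$, rational instances of this kind can also be solved exactly by a randomized algorithm whose expected running time has a base smaller than two. The same holds for testing copositivity of integer matrices with bounded diagonal. Our constants are extremely close to two, and we do not obtain one that works for all $M$.

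**Keywords** Local Solutions; Quadratic Optimization; Evolutionary Stability; Sperner's Theorem; Copositivity; Exact Exponential Algorithms

## 1 Introduction

### 1.1 Background and motivation

For a symmetric $n\times n$ matrix $A=[a_{ij}]$, the *Standard Quadratic Optimization Problem (StQP)* is

$$\max_{x\in\Delta^n}x^\top Ax,\qquad \Delta^n=\{x\in\mathbb R^n: x\ge 0,\ \eta^\top x=1\},\tag{1}$$

where $\eta$ is the all ones vector. Its strict local solutions are the evolutionarily stable strategies (*ESSs*) of the partnership game $A$. They are also the asymptotically stable equilibria of selection at one locus with $n$ alleles [5]. Let $U_n$ be the largest possible number of them.

Broom, Cannings and Vickers [9] proved that

$$\gamma:=\lim_{n\to\infty}U_n^{1/n}=\sup_n U_n^{1/n}\tag{2}$$

exists. Lower bounds have been raised repeatedly. Clique instances give $\gamma\ge\sqrt[3]3$, and they cannot give more, because a graph of order $n$ has at most $3^{n/3}$ maximal cliques [17]. Better matrices were found in [21] and [9]. Bomze, Schachinger and Ullrich [7] reached $\gamma\ge 15120^{1/24}\approx1.4933$ by a search among integer matrices. Prescribed support sizes are studied in [6, 8].

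Less is known in the other direction. The supports of ESSs form an antichain [2], so that

$$U_n\le\binom n{\lfloor n/2\rfloor}=2^{n-o(n)}.\tag{3}$$

The same bound appears for symmetric threshold-linear networks [11] and for Lotka–Volterra systems [15]. For quadratic functions on the cube $\{0,1\}^n$ it is attained, even when all quadratic coefficients are equal [20].

The record matrix of [7] has only the entries $0$, $7$ and $15$. Thus a small alphabet already destroys the Moon/Moser bound. This suggests two questions:

*Can matrices over a fixed finite alphabet have $2^{n-o(n)}$ strict local solutions?*

*Must an exact algorithm for such instances inspect $2^{n-o(n)}$ supports?*

We answer both in the negative.

### 1.2 Basic definitions and notation

Put $N=\{1,\dots,n\}$, and let $I(x)=\{i:x_i>0\}$ be the support of $x\in\Delta^n$. We write $ESS(A)$ for the set of strict local maximizers of (1), and $e_i$ for the unit vectors. Define the vector $a=[a_{ii}]_{i\in N}$ and the matrix $D=[d_{ij}]$ by

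$$d_{ij}=2a_{ij}-a_{ii}-a_{jj}.$$

In the selection model, $d_{ij}/2$ is the advantage of the heterozygote over the mean of the two homozygotes.

For $x\in\Delta^n$ we have $2Ax=Dx+a+(a^\top x)\eta$. Hence $x$ is a KKT point of (1) if and only if, for some $\lambda\in\mathbb R$,

$$[Dx]_i+a_{ii}\le\lambda\quad\text{for all } i\in N,\qquad\text{with equality for } i\in I(x).\tag{4}$$

Equivalently, $y^\top Ax\le x^\top Ax$ for all $y\in\Delta^n$.

Let $\Sigma(A)$ be the set of nonnegative entries of $D$; it contains $0$. For a positive integer $M$, we say that $A$ has *resolution at most $M$* if

$$|\sigma-\tau|\ \ge\ \frac{\max\Sigma(A)}{M}\qquad\text{for all distinct }\sigma,\tau\in\Sigma(A).\tag{5}$$

This implies $|\Sigma(A)|\le M+1$. The negative entries of $D$ are unrestricted. So is the vector $a$, which means that any linear term may be added to the objective.

The matrices over any fixed finite set of reals have bounded resolution. In particular, integer matrices with $|a_{ij}|\le m$ have resolution at most $4m$.

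### 1.3 Results and their limits; related techniques

Our main result, Theorem 7, says that a symmetric matrix of resolution at most $M$ has at most $c_M^n$ ESSs, with $c_M<2$. To the best of our knowledge, no base smaller than two has been published for this class. The class is rich: resolution one contains the clique instances, resolution three attains the growth rate of [7], and the growth rates tend to $\gamma$ as $M\to\infty$ (Proposition 8). Theorem 9 turns the proof into an exact randomized algorithm for rational instances of bounded resolution.

We do not prove $\gamma<2$. The gap $2-c_M$ that we obtain involves iterated Ramsey numbers and tends to zero with growing $M$.

The proof is a dichotomy. If the objective is strictly concave on exponentially fewer than $2^n$ faces, we are done. Otherwise, a linear number of rows of $D$ can be written *exactly* as a sparse matrix plus a matrix of very small rank. The KKT conditions then exclude all but an exponentially small fraction of the supports.

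Exactness matters, since the coordinates of a solution may differ by exponentially large factors. Such hierarchies of scales make even the StQP with one non-concave direction NP-hard [10].

The decomposition borrows two ideas. Induction on a norm along almost integer-valued functions is due to Green and Sanders [13]. It was carried over to matrices of bounded factorization norm, by subtracting averages of row or column vectors, by Goh and Hatami [12]. The choice of a good scale among rapidly growing ones is as in the strong regularity lemma [1].

The paper is organized as follows. Subsection 2.1 introduces the points that we count. Subsection 2.2 bounds their number when a decomposition is given, and Subsections 2.3 and 2.4 construct one. Subsection 2.5 contains the main theorem, and Section 3 treats the algorithm and copositivity.

## 2 Bounding the size of ESS patterns

### 2.1 Concave sets and candidates

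Call $U\subseteq N$ *concave* if $u^\top Du<0$ for every $u\ne0$ that vanishes outside $U$ and satisfies $\eta^\top u=0$. For such $u$ we have $u^\top Du=2u^\top Au$. So the condition says that the objective is strictly concave on the face spanned by $U$.

Subsets of concave sets are concave, and a pair $\{i,j\}$ is concave if and only if $d_{ij}>0$. A *candidate* is a KKT point whose support is concave.

**Lemma 1.** *(a) Every ESS is a candidate.*

*(b) A global maximizer whose support is inclusion-minimal among those of global maximizers is a candidate.*

*(c) A concave set contains the support of at most one KKT point. In particular, distinct candidates have distinct supports.*

*Proof.* Let $x$ be a local maximizer; it is a KKT point. Let $u\neq 0$ vanish outside $I(x)$, with $\eta^\top u=0$. Then $u^\top Ax=0$, so

$$(x+tu)^\top A(x+tu)=x^\top Ax+t^2u^\top Au.$$

Thus $u^\top Au\le0$. In case of equality the objective is constant on this line. Then $x$ is not strict, and following the line to the boundary of the face gives a point with the same value and smaller support. This proves (a) and (b).

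For (c), any two KKT points satisfy

$$(x-y)^\top A(x-y)=(x^\top Ax-y^\top Ax)+(y^\top Ay-x^\top Ay)\ge0 .$$

If both supports lie in one concave set, this forces $x=y$. $\square$

### 2.2 Sparse matrices perturbed by low rank

We use Sauer's lemma [18]: if a family of subsets of $N$ shatters no set of size $s+1$, then it has at most $\sum_{j\le s}\binom nj$ members. Here a set is *shattered* if each of its subsets is its intersection with some member.

**Lemma 2.** *Let $X$ be concave, and let $N_i\ni i$, $i\in X$, be pairwise disjoint subsets of $N$ of size at most $w$. Suppose that the submatrix of $D$ formed by the rows in $X$ equals $L+S$, where $\operatorname{rank}L\le r$ and $s_{ij}=0$ for $j\notin N_i$. Then the number of candidates is at most*

$$2^{\,n+r+1}\,\exp\!\big(-2^{-w}|X|\big)\sum_{j\le r+2}\binom nj .\tag{6}$$

*Proof.* Put $Y=\{i\in X:s_{ii}<0\}$. We first show that $|X\setminus Y|\le r+1$. Otherwise there is $u\ne0$, vanishing outside $X\setminus Y$, with $Lu=0$ and $\eta^\top u=0$. Since the sets $N_i$ are disjoint, $s_{ij}=0$ for distinct $i,j\in X$. Therefore $u^\top Du=\sum_{i\in X} s_{ii}u_i^2\ge0$, contradicting concavity of $X$.

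Let $W\subseteq\mathbb R^X$ be spanned by the columns of $L$ and the restrictions of $a$ and $\eta$ to $X$, so that $\dim W\le r+2$. Put

$$\mathcal P=\big\{\{i\in Y:h_i>0\}:h\in W\big\}.$$

On any $r+3$ indices in $Y$ there is a nonzero vector $c$ orthogonal to $W$. We may assume that $c$ has a positive entry. No $h\in W$ is positive at exactly those of these indices where $c$ is positive, since this would give $c^\top h>0$. Sauer's lemma yields $|\mathcal P|\le\sum_{j\le r+2}\binom nj$.

Now let $x$ be a candidate with support $I$ and multiplier $\lambda$. Define $h\in W$ by $h_i=[Lx]_i+a_{ii}-\lambda$, and let $P\in\mathcal P$ be the corresponding set. For $i\in Y$, condition (4) gives

$$I\cap N_i=\emptyset\ \Longrightarrow\ h_i\le0,\qquad\qquad I\cap N_i=\{i\}\ \Longrightarrow\ h_i=-s_{ii}x_i>0 .$$

In other words,

$$I\cap N_i\ne\emptyset\ \text{ for } i\in P,\qquad I\cap N_i\ne\{i\}\ \text{ for } i\in Y\setminus P.\tag{7}$$

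For fixed $P$, this excludes one intersection with each of $|Y|$ disjoint sets. Hence the number of sets $I$ satisfying (7) is at most

$$2^n(1-2^{-w})^{|Y|}\le 2^{n+r+1}\exp(-2^{-w}|X|).$$

Summing over $P\in\mathcal P$ and using Lemma 1(c) proves (6). $\square$

For (6) to be useful, $r$ must be small compared with $2^{-w}|X|$. The next example shows that the appropriate splitting depends on the sizes of the structures present in $A$.

**Example 3.** Index $N$ by the cells of an $m_1\times m_2$ grid. Let $H_1$ and $H_2$ be the 0/1 matrices of the relations "same grid row" and "same grid column", and put

$$A=15\,\eta\eta^\top-8H_1-8H_2+I_n .$$

For $(m_1,m_2)=(3,7)$ this is, after a permutation, the matrix of order 21 in [7, Table 1]. If both $m_1$ and $m_2$ are large, $D=2A$ is a diagonal matrix plus a matrix of rank at most $m_1+m_2=o(n)$. If $m_2$ stays bounded, $H_1$ has rank proportional to $n$ and must go into the sparse part instead. In a general instance, structures of many different sizes may overlap.

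### 2.3 From many concave sets to a bounded factorization

A *$\delta$-cover* is a partition of $N$ into sets $J,V_1,V_2,V_3,Z$, some possibly empty, such that

$$|J|\ge n/5,\qquad |Z|\le3\delta n,\qquad J\cup V_\alpha\text{ is concave for }\alpha=1,2,3 .$$

**Lemma 4.** *Let $0<\delta\le\frac1{100}$, and let $n$ be large enough in terms of $\delta$. Suppose that there are at least $2^n\exp(-\delta^2n/2)$ concave sets. Assign the indices independently and uniformly to four sets $W_0,\dots,W_3$. With probability at least $\frac12$, there is a set $Z$ such that $J=W_0\setminus Z$, the sets $V_\alpha=W_\alpha\setminus Z$ and $Z$ form a $\delta$-cover.*

*Proof.* Let $\varphi(U)$ be the least number of elements whose deletion makes $U$ concave. It changes by at most one when an element is added or removed. Let $\mu$ be its mean for uniformly random $U\subseteq N$. By the bounded differences inequality [16], for $t\ge 0$ each of the events $\varphi\ge\mu+t$ and $\varphi\le\mu-t$ has probability at most $\exp(-2t^2/n)$.

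The hypothesis therefore gives

$$\exp(-\delta^2n/2)\le\mathbb P[\varphi=0]\le\exp(-2\mu^2/n).$$

So $\mu\le\delta n/2$, and $\mathbb P[\varphi>\delta n]\le\exp(-\delta^2n/2)$.

Each set $W_0\cup W_\alpha$, $\alpha=1,2,3$, is uniformly distributed. With probability tending to one, all three satisfy $\varphi\le\delta n$, and $|W_0|\ge0.24n$. Take for $Z$ the union of the three sets to be deleted. $\square$

On a concave set, the numbers $d_{ij}$ are squared Euclidean distances [19]. Interpolation now converts bounded resolution into a bounded factorization of a 0/1 matrix.

**Lemma 5.** *Let $A$ have resolution at most $M$, write $\Sigma=\Sigma(A)$, and assume $\max\Sigma=1$. Given a $\delta$-cover, define the matrix $B$ with rows $i\in J$ and columns $(j,\sigma)\in(N\setminus Z)\times(\Sigma\setminus\{0\})$ by*

$$b_{i,(j,\sigma)}=\begin{cases}1&\text{if }d_{ij}=\sigma,\\0&\text{otherwise.}\end{cases}$$

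*Then $b_{i,(j,\sigma)}=\langle u_i,v_{j,\sigma}\rangle$ for vectors in a Euclidean space with*

$$\|u_i\|\le C:=3M(4M)^M,\qquad\|v_{j,\sigma}\|\le1 .$$

*Proof.* Fix $o\in J$ and $\alpha\in\{1,2,3\}$. For $i,j\in J\cup V_\alpha$ we have $d_{ij}\in\Sigma$. By concavity, the numbers

$$\tfrac12(d_{io}+d_{jo}-d_{ij})=-\tfrac12(e_i-e_o)^\top D(e_j-e_o)$$

form a positive semidefinite matrix. Write them as $\langle p_i,p_j\rangle$, so that $\|p_i\|^2=d_{io}\le1$. For $\tau\in\Sigma$, the vectors

$$y_i^\tau=(d_{io}-\tau,\ 1,\ -\sqrt2\,p_i),\qquad z_j=(1,\ d_{jo},\ \sqrt2\,p_j)$$

have norm at most two, and $\langle y_i^\tau,z_j\rangle=d_{ij}-\tau$. Hence, for $i\in J$ and $j\in J\cup V_\alpha$,

$$b_{i,(j,\sigma)}=\prod_{\tau\in\Sigma\setminus\{\sigma\}}\frac{d_{ij}-\tau}{\sigma-\tau}
=\Big\langle\bigotimes_{\tau\ne\sigma}\frac{2y_i^\tau}{\sigma-\tau},\ \bigotimes_{\tau\ne\sigma}\frac{z_j}2\Big\rangle .$$

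By (5), the first tensor has norm at most $(4M)^M$. The second has norm at most one.

Let $u_i$ be the direct sum of the first tensors over the at most $3M$ pairs $(\alpha,\sigma)$. For each $j\notin Z$ choose one $\alpha$ with $j\in J\cup V_\alpha$. Let $v_{j,\sigma}$ equal the second tensor in the summand $(\alpha,\sigma)$ and zero in all others. $\square$

### 2.4 Exact decomposition of integer matrices

In the next lemma, the rank can be made as small as we wish in terms of the sparsity. This is what Lemma 2 requires.

**Lemma 6.** *For every positive integer $C$ and every function $F$ from the positive integers to themselves, there is an integer $K$ with the following property. Let $B$ be an integer matrix with $p$ rows and entries $b_{ij}=\langle u_i,v_j\rangle$, where $\|u_i\|\le C$ and $\|v_j\|\le1$. Then there are a positive integer $k\le K$ and a set $R$ of at least $p/2$ rows such that the submatrix $B_R$ formed by these rows satisfies*

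$$B_R=L+S,\qquad \operatorname{rank}L\le p/F(k),$$

*where every column of $S$ has fewer than $k$ nonzero entries.*

*Proof.* Put

$$T=2C^2,\qquad\Lambda=T+1,\qquad\varepsilon=2^{-T}/10,\qquad m_0=\Lambda/\varepsilon^2 .$$

We repeatedly modify an integer matrix $S$ and the vectors $u_i$, keeping the $v_j$ fixed. Initially $S=B$. The *age* $t_i$ of row $i$ is the number of times it has been modified. We maintain

$$|\langle u_i,v_j\rangle-s_{ij}|\le(2^{t_i}-1)\varepsilon\quad\text{for all }j,\qquad\qquad\|u_i\|^2\le C^2-t_i/2 .\tag{8}$$

The second inequality implies $t_i\le T$. So the error in the first never exceeds $\frac1{10}$.

*Selecting rows.* Let $m\ge m_0$ be an integer. Cover $[-C^2,C^2]$ by $Tm$ intervals of length $1/m$. By the pigeonhole principle and Ramsey's theorem, there is a number $k(m)$, depending only on $m$ and $C$, with the following property. If a column $j_0$ of $S$ has at least $k(m)$ nonzero entries, then there is a set $Q$ of $m$ rows such that

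- all rows in $Q$ have the same age $t$;
- the entries $s_{ij_0}$, $i\in Q$, are nonzero and have the same sign;
- all products $\langle u_i,u_{i'}\rangle$ with distinct $i,i'\in Q$ lie in one interval $[\rho,\rho+1/m]$, where $|\rho|\le C^2$.

Write the Gram matrix of these $m$ vectors as $\rho\,\eta\eta^\top+E$. The diagonal entries of $E$ have modulus at most $T$, and the others at most $1/m$. Thus the absolute row sums of $E$, and its spectral norm, are at most $\Lambda$.

*The effect of centering.* Let $\bar u$ be the mean of the $u_i$, $i\in Q$. All the numbers $\langle u_i,\bar u\rangle$, and also $\|\bar u\|^2$, are within $\Lambda/m$ of $\rho$. By (8) and the common sign, $\|\bar u\|\ge|\langle\bar u,v_{j_0}\rangle|\ge\frac9{10}$. Therefore

$$\|u_i-\bar u\|^2\le\|u_i\|^2-\|\bar u\|^2+4\Lambda/m\le\|u_i\|^2-\tfrac12\qquad\text{for } i\in Q.\tag{9}$$

The centered vectors have Gram matrix $\Pi E\Pi$, where $\Pi=I_m-\eta\eta^\top/m$. Hence, for every column $j$,

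$$\sum_{i\in Q}\langle u_i-\bar u,v_j\rangle^2\le\Lambda .$$

So some $i(j)\in Q$ satisfies $|\langle u_{i(j)}-\bar u,v_j\rangle|\le\sqrt{\Lambda/m}\le\varepsilon$. By (8), the integer $g_j=s_{i(j),j}$ obeys

$$|\langle\bar u,v_j\rangle-g_j|\le2^t\varepsilon .\tag{10}$$

An *$m$-step* replaces $u_i$ by $u_i-\bar u$ and $s_{ij}$ by $s_{ij}-g_j$, for all $i\in Q$ and all $j$. By (9) and (10) it preserves (8). It changes $S$ by a matrix of rank at most one, and it raises the sum of all ages by $m$. This sum never exceeds $Tp$.

*Choosing the scale.* Define

$$m_{\nu+1}=\max\{m_\nu,\ T\,F(k(m_\nu))\},\qquad K=\max_{0\le\nu<2T}k(m_\nu).$$

Perform $2T$ phases, in the order $\nu=2T-1,\dots,1,0$. In phase $\nu$, apply $m_\nu$-steps until every column has fewer than $k(m_\nu)$ nonzero entries. Each phase terminates, and in some phase $\nu$ the sum of ages grows by at most $p/2$.

Let $R$ consist of the rows not modified during this phase, and put $k=k(m_\nu)$. Then $|R|\ge p/2$. The submatrix $S_R$ is the same at the beginning and at the end of the phase, so its columns have fewer than $k$ nonzero entries.

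Every earlier step raised the sum of ages by at least $m_{\nu+1}$. There were therefore at most $Tp/m_{\nu+1}\le p/F(k)$ of them, and this bounds the rank of $L=B_R-S_R$. $\square$

### 2.5 Consequences for the number of ESSs

**Theorem 7.** *For every positive integer $M$ there is $c_M<2$ such that every symmetric $n\times n$ matrix $A$ of resolution at most $M$ has at most $c_M^n$ candidates. In particular,*

$$|ESS(A)|\le c_M^n .$$

*Proof.* We first fix the constants. For each positive integer $k$ put

$$\beta(k)=\frac{2^{-20Mk}}{400M^2k^2},$$

and choose a rational $\theta(k)\in(0,\frac1{100}]$ with

$$\theta(k)\ln\frac{2e}{\theta(k)}\le\frac{\beta(k)}2 .\tag{11}$$

Apply Lemma 6 to the constant $C$ of Lemma 5 and to $F(k)=\lceil3/\theta(k)\rceil$, obtaining $K$. Put $\theta_*=\min_{k\le K}\theta(k)$ and $\delta=\theta_*/9$. All these quantities depend only on $M$. Let $n\ge 6/\theta_*$ be large enough for Lemma 4, and such that $2^n\exp(-\delta^2n/2)>n+1$.

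If there are fewer than $2^n\exp(-\delta^2n/2)$ concave sets, Lemma 1(c) bounds the number of candidates by this quantity.

Otherwise some pair is concave, and we may rescale $A$ so that $\max\Sigma(A)=1$. Lemma 4 provides a $\delta$-cover. Apply Lemma 6 to the matrix $B$ of Lemma 5. This gives $k\le K$ and $R\subseteq J$ with $|R|\ge n/10$. Abbreviate $\theta=\theta(k)$, $\beta=\beta(k)$ and $\ell=Mk$.

For $i\in R$ and $j\notin Z$ we have $d_{ij}=\sum_\sigma\sigma\,b_{i,(j,\sigma)}$. Form the same combinations of columns in both parts of the decomposition of $B_R$. Then put the columns of $D$ indexed by $Z$ into the low-rank part. The rows of $D$ in $R$ are now written as $L+S$. Each column of $S$ has at most $M(k-1)$ nonzero entries, and $r=\operatorname{rank}L$ satisfies

$$r+2\le\frac n{F(k)}+3\delta n+2\le\theta n .\tag{12}$$

For $i\in R$ let $N_i=\{i\}\cup\{j:s_{ij}\ne0\}$. Every index lies in at most $\ell$ of these sets, so their sizes sum to at most $\ell n$. Hence at least $n/20$ rows $i\in R$ have $|N_i|\le20\ell$. Each such $N_i$ meets at most $20\ell^2$ of the sets, itself included. A greedy choice yields $X\subseteq R$ with

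$$|X|\ge \frac{n}{400\ell^2}$$

whose sets $N_i$ are pairwise disjoint and have size at most $w=20\ell$.

The set $X\subseteq J$ is concave, and $2^{-w}|X|\ge\beta n$. We use Lemma 2, (11), (12) and the estimate $\sum_{j\le\theta n}\binom nj\le(e/\theta)^{\theta n}$. The number of candidates is at most

$$2^n\Big(\frac{2e}\theta\Big)^{\theta n}e^{-\beta n}\le2^ne^{-\beta n/2}\le2^ne^{-\beta(K)n/2}.\tag{13}$$

This settles all large $n$. For the finitely many remaining $n$ there are at most $2^n-1$ candidates. These are accommodated by increasing $c_M$ while keeping it below two. The last assertion follows from Lemma 1(a). $\square$

To relate this theorem to (2), let $U_n(M)$ be the largest number of ESSs of a symmetric $n\times n$ matrix of resolution at most $M$. Put $\gamma_M=\limsup_nU_n(M)^{1/n}$. Theorem 7 shows that $\gamma_M<2$ for every $M$. The following statements are direct consequences of [7, 9, 17].

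**Proposition 8.** *(a) $\gamma_1=\sqrt[3]3$.*

*(b) $\gamma_3\ge15120^{1/24}$.*

*(c) $\gamma_M\to\gamma$ as $M\to\infty$.*

*Proof.* (a) At resolution one, all positive $d_{ij}$ are equal. The concave sets are then exactly the cliques of the graph with edge set $\{\{i,j\}:d_{ij}>0\}$. By Lemma 1(c), there are at most as many ESSs as maximal cliques, hence at most $3^{n/3}$. For $3\mid n$, equality holds for $I_n$ plus twice the adjacency matrix of the complete multipartite graph with parts of size three [4, 7]. This matrix has resolution one.

For (b) and (c) we use the product construction of [9] and [7, Corollary 6]. Let $B$ be a symmetric matrix of order $m$, and let $t>\max_{x\in\Delta^m}x^\top Bx$. Let $G$ have $q\ge 2$ diagonal blocks equal to $B$ and all other entries equal to $t$. For $y=(\alpha_1p_1,\dots,\alpha_qp_q)$ with $\alpha\in\Delta^q$ and $p_i\in\Delta^m$,

$$y^\top Gy=t-\sum_i\alpha_i^2\,(t-p_i^\top Bp_i).$$

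For fixed $p_1,\dots,p_q$, the optimal $\alpha$ is unique and positive. The optimal value is strictly increasing in each $p_i^\top Bp_i$. Hence $|ESS(G)|\ge|ESS(B)|^q$.

The finite set $\Sigma(G)$ does not depend on $q$. So $\gamma_M\ge|ESS(B)|^{1/m}$ for all large $M$, and (c) follows from (2).

For (b), take $t=15$ and the matrix of order 24 in [7, Table 1]. It has 15120 ESSs, zero diagonal, and off-diagonal entries 7 and 15. Then $\Sigma(G)=\{0,14,30\}$, which satisfies (5) with $M=3$. $\square$

## 3 Solving instances of bounded resolution

### 3.1 Finding all candidates

The support enumeration in [3, 7] may inspect all $2^n-1$ faces. The proof of Theorem 7 shows how to avoid most of them.

**Theorem 9.** *For every positive integer $M$ there are $c'_M<2$ and a randomized algorithm with the following property. Given a rational symmetric $n\times n$ matrix of resolution at most $M$, it always returns the complete list of candidates. Its expected running time is at most $(c'_M)^n$ times a polynomial in the input length. The list contains all ESSs and a global solution of (1).*

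*Proof.* A given set can be tested for concavity in polynomial time. If it is concave and nonempty, one linear system and the inequalities (4) decide whether it supports a candidate. We use the constants from the proof of Theorem 7. We run two procedures in alternating steps and stop when either finishes.

*Procedure 1.* Enumerate all concave sets by depth-first search, and test each. Since subsets of concave sets are concave, this takes polynomial time per concave set. It is fast enough if $n$ is bounded, or if there are fewer than $2^n\exp(-\delta^2n/2)$ concave sets.

*Procedure 2.* Draw $W_0,\dots,W_3$ as in Lemma 4, and try all sets $Z$ with $|Z|\le3\delta n$. Repeat until a $\delta$-cover is found. There are at most $(e/0.03)^{0.03n}<1.2^n$ sets $Z$ per trial. In the cases not settled by Procedure 1, the expected number of trials is at most two.

Next carry out the construction of Lemma 6. It needs only the products $\langle u_i,u_{i'}\rangle$ and $\langle u_i,v_j\rangle$. For the vectors of Lemma 5 these are rational and computable in polynomial time. There are at most $Tn$ steps. In each, $Q$ is found by exhaustive search among $k(m)$ rows, a number bounded in terms of $M$.

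All rows in a step have the same age, which is at most $T$. By induction on the age, each current $u_i$ is a combination of boundedly many initial vectors, with rational coefficients of bounded size. So $L$, $S$, $X$ and the sets $N_i$ are obtained in polynomial time.

Now enumerate the family $\mathcal P$ of Lemma 2, deciding successively for $i\in Y$ whether $h_i\ge1$ or $h_i\le0$. Since $W$ is a linear space, this gives the same sets as deciding between $h_i>0$ and $h_i\le 0$. Feasibility of a partial choice is a linear program, and every feasible partial choice extends to a full one. Thus the work per member of $\mathcal P$ is polynomial.

Finally, for each $P\in\mathcal P$ generate and test the sets satisfying (7). They are generated directly, since the $N_i$ are disjoint. Their total number is bounded by (13), and they include the supports of all candidates.

The last assertion is Lemma 1(a),(b). $\square$

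A candidate for which all inequalities (4) outside the support are strict is an ESS. For other candidates, deciding the ESS property may require a copositivity test [3]. Theorem 9 does not include these tests; they are not needed to find a global solution.

### 3.2 Integer matrices with bounded diagonal

A symmetric matrix $H$ is *copositive* if $x^\top Hx\ge0$ on $\Delta^n$. A *minimal zero* of such a matrix is a point of $\Delta^n$ with $x^\top Hx=0$ whose support is inclusion-minimal among such points [14].

**Corollary 10.** *Fix a positive integer $m$. Let $H$ be a symmetric integer $n\times n$ matrix whose diagonal entries are at most $m$; its other entries may be arbitrary integers.*

*(a) Copositivity of $H$ can be decided without error by a randomized algorithm in expected time $(c'_{4m})^n$ times a polynomial in the input length.*

*(b) If $H$ is copositive, it has at most $c_{4m}^n$ minimal zeros.*

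*Proof.* If some $h_{ii}<0$ or some $h_{ij}<-m$, then $e_i$ or $(e_i+e_j)/2$ shows that $H$ is not copositive. Otherwise the matrix $A=-H$ has integer values $d_{ij}=h_{ii}+h_{jj}-2h_{ij}\le4m$, so its resolution is at most $4m$.

Now $H$ is copositive if and only if the optimal value of (1) is at most zero, and Theorem 9 gives (a). Minimal zeros are candidates by Lemma 1(b), and Theorem 7 gives (b). $\square$

## 4 Conclusion

The constant of Moon and Moser does not survive the passage from graphs to larger alphabets, but the exponential gap to Sperner's bound does. For every fixed resolution, both the number of strict local solutions of an StQP and the expected work needed to solve a rational instance grow with a base smaller than two.

Whether $\gamma<2$ remains open. By Proposition 8, this is equivalent to the existence of a single constant in Theorem 7 for all $M$. Our method does not provide one, because the saving in Lemma 2 deteriorates exponentially with the number of entries per row in the sparse part. It does show that any sequence of instances with $2^{n-o(n)}$ strict local solutions must have resolution tending to infinity.
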